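# Shallow Transition Graphs Characterize Strategy-Complete Abstraction in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed policy class for a Markov game should be able to best-respond to the opponents that it can itself express. We determine when this is possible with a size that does not depend on the number of states. For transition graphs of bounded out-degree, such abstractions exist for all games exactly when the graphs are *shallow*: under every distribution, deleting a set of small mass destroys all long simple paths. The same condition governs arbitrary policy classes that contain the constant policies, so general function approximation does not enlarge the family of compressible graphs. Without the condition, compression can fail almost completely. We construct $N$-state zero-sum games that have an exact one-cell equilibrium but need $0.99N$ cells for closure at a fixed tolerance. In a four-player variant, every approximately closed class containing the constant policies has $2^{0.99N}$ well-separated policies for a two-action player. On $k$-dimensional grid worlds, the worst-case number of cells is $\exp(\widetilde\Theta(\varepsilon^{-k}))$.

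## 1 Introduction

Anonymous (2027) proposes to judge a state partition by the best responses it preserves. That work fixes a finite pool of opponents and shows that preserving responses can be exponentially cheaper than reconstructing values. It also optimizes the partition under a treewidth assumption. It lists refinement under growing populations as future work.

In self-play the pool is not fixed. Splitting a cell allows new responses, but it also allows new opponents, which may force further splits. The process can stop only when the partition answers every opponent that it can express. We ask whether it must stop before the partition essentially lists the states, and whether a richer policy class could stop earlier.

**A Motivating Failure on a Path.** Consider a zero-sum game on states $1,\dots,N$ with discount $\gamma$. At each state the opponent posts a prize $x\in\{0,1\}$, and the focal player collects $x/2$. The focal player simultaneously chooses to stop, for a bonus $\gamma/12$, or to advance. Advancing reaches the next state with probability $1/4$ and otherwise ends the game. From state $N$ it always ends the game. "Post nothing" and "stop" form an equilibrium, which needs one cell.

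Best-response values are at most $2/3$. Advancing is therefore worth at least $\gamma/8$ if the next state has a prize, and at most $\gamma/24$ otherwise. Merging a state of each kind loses at least $\gamma/48$ at one of them.

Suppose a partition merges $s<t$, and choose such a pair with $t$ maximal. If $t=N$, the opponent who posts prizes everywhere causes this loss. Otherwise $s+1$ and $t+1$ lie in different cells, and the opponent who posts prizes on the cell of $s+1$ causes it. Thus small worst-state loss requires all $N$ cells, even on a path.

We therefore measure loss from an initial distribution. Paths then become compressible, but many other graphs do not.

**Main Contributions.**

1. **Exact Characterization.** Closed partitions of bounded size exist precisely on shallow graph classes (Theorem 4.1).
2. **The Same Boundary for Every Representation.** The characterization also holds for arbitrary policy classes. The main new step recovers an almost invariant partition from any finite family of functions that is approximately closed under the operations our games enforce (Lemma C.1).
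3. **Incompressibility.** In some games, closure at a constant tolerance requires almost as many bits per policy as a lookup table (Theorem 5.1).
4. **Rates.** We determine the exponent for grid worlds and characterize the worst-state version (Section 6).

## 2 Related Work

**Strategy Completeness.** Zhang et al. (2023) use this term for a closure assumption in offline learning. Anonymous (2027) makes it an objective relative to a fixed pool. Closure under best responses also underlies curb and prep sets (Basu & Weibull, 1991; Voorneveld, 2004) and is related to the consistent partitions of Maskin & Tirole (2001). We know of no earlier characterization of when approximate closure is possible at bounded size.

**Bisimulation.** An exact bisimulation preserves optimal policies (Givan et al., 2003). Chen & Jiang (2019) show that exact Bellman completeness of a state aggregation is equivalent to bisimulation. Lemma C.1 is a robust relative of that observation, and it does not assume that a partition is given.

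**Hyperfiniteness and Depth-Robustness.** Shallowness is a weighted form, allowing cycles, of the hypershallow property of Csóka & Grabowski (2022). Its obstructions are depth-robust graphs (Erdős et al., 1975). On undirected graphs of bounded degree it is weighted hyperfiniteness (Elek & Timár, 2011). Our upper bound uses the standard method of cutting a graph and classifying the pieces (Benjamini et al., 2008).

**Gadgets and Fault Tolerance.** Simulating gates by best responses is standard in hardness proofs for Markov games (Daskalakis et al., 2023; Farina et al., 2026). Our use of several thresholds resembles purification in Deligkas et al. (2022). The use of XOR in Lemma C.1 recalls self-correction (Blum et al., 1993). Theorem 5.1 uses expander codes (Sipser & Spielman, 1996; Zémor, 2001) on Cayley graphs (Kaufman & Wigderson, 2010), and it decodes after every step, as in fault-tolerant computation (Spielman, 1996).

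Table 1: Worst-case numbers of cells. The discount, the degree, the number of players and the number $A$ of actions are suitable constants.

| Requirement | Transition graphs | Cells |
|---|---|---|
| Responses to a fixed pool $\mathcal Q$ | Any | At most $A^{\lvert\mathcal Q\rvert}$ |
| Closure | Shallow classes | Independent of $N$ |
| Closure | $k$-dimensional tori | $\exp(\widetilde\Theta(\varepsilon^{-k}))$ |
| Closure | Any non-shallow class | Unbounded |
| Closure | Those of Theorem 5.1 | At least $0.99N$ |

## 3 Strategy Completeness as a Closure Property

A game $\mathcal G$ has a set $\mathcal S$ of $N$ states, $n$ players with at most $A$ actions each, rewards in $[-1,1]$, and discount $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. Transition probabilities may sum to less than one, and the missing mass ends the game.

All policies are stationary. Against an opponent profile $q$, let $V_i^{\sigma,q}$ be player $i$'s value under $\sigma$, and let $W_i^q$ be the unrestricted optimal value. For a partition $\phi$, the class $\Pi_\phi$ consists of the profiles that are constant on each cell. A *constant policy* plays one pure action everywhere.

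**Definition 3.1 (Complete Classes).** Fix an initial distribution $\mu$. A policy $\sigma$ is an *$\varepsilon$-best response* to $q$ if
$$\mu^\top\big(W_i^q-V_i^{\sigma,q}\big)\le\varepsilon .$$
A product $\Pi=\Pi_1\times\dots\times\Pi_n$ of nonempty policy sets is *$\varepsilon$-complete* if, for every $i$, each $q\in\Pi_{-i}$ has an $\varepsilon$-best response in $\Pi_i$. It is *grounded* if each $\Pi_i$ contains all constant policies. Define
$$K_\varepsilon(\mathcal G,\mu)=\min\{\text{number of cells of }\phi:\ \Pi_\phi\text{ is }\varepsilon\text{-complete}\},$$
$$M_\varepsilon(\mathcal G,\mu)=\min\{\max\nolimits_i|\Pi_i|:\ \Pi\text{ is grounded and }\varepsilon\text{-complete}\}.$$

Every $\Pi_\phi$ is grounded. Some such condition is needed for general classes, because a single equilibrium is already complete.

**Definition 3.2 (Shallow Classes).** A game is *on* a digraph $D$ with vertex set $\mathcal S$ if each transition stays in place, follows an edge, or ends the game. A class $\mathcal D$ of finite digraphs is *shallow* if for every $\delta>0$ there is an $m$ with the following property. For every $D\in\mathcal D$ and every distribution $\mu$ on its vertices, some set $Z$ with $\mu(Z)\le\delta$ meets every directed simple path on $m$ vertices.

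Examples include grids of fixed dimension and acyclic graphs of bounded depth. Bounded-degree graphs excluding a fixed minor are also shallow, by the decomposition of Klein et al. (1993). Expanders are not shallow, and neither are certain bounded-degree acyclic graphs (Csóka & Grabowski, 2022).

## 4 Characterization by Shallow Transition Graphs

**Theorem 4.1 (Bounded Completeness Is Equivalent to Shallowness).** *Let $\mathcal D$ be a class of digraphs of out-degree at most $d$, and fix $\gamma\in(0,1)$. Below, "bounded" means uniformly over games on members of $\mathcal D$ and over initial distributions. The following are equivalent.*

1. *$\mathcal D$ is shallow.*
2. *For all $n$, $A$ and $\varepsilon>0$, $K_\varepsilon$ is bounded.*
3. *For all $A$ and $\varepsilon>0$, $K_\varepsilon$ is bounded over two-player zero-sum games.*
4. *For all $n$, $A$ and $\varepsilon>0$, $M_\varepsilon$ is bounded.*
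5. *For all $A$ and $\varepsilon>0$, $M_\varepsilon$ is bounded over four-player games.*

*The partition in (2) can also be chosen to support a profile in which every player uses an $\varepsilon$-best response.*

**Proof Sketch.** On a shallow graph, delete a light set and round the remaining game. Each state then sees one of boundedly many subgames, and these types form a complete partition (Appendix A).

For the converse, we design games whose best responses compute Boolean gates, read a successor's bit, and read fixed labels (Appendix B). A complete class gives a family of functions approximately closed under these operations. Errors could accumulate along a long computation, so we study a stationary distribution of a random computation instead. Under it, two typical states either almost always agree or disagree with constant probability. This gap defines an equivalence relation, and hence a small automaton that predicts labels along paths avoiding a light set. If the labels are random, such paths must be short (Appendix C).

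## 5 Incompressibility under General Function Approximation

On a non-shallow class, Theorem 4.1 shows that the required size is unbounded. It can in fact be nearly maximal.

**Theorem 5.1 (Near-Tabular Lower Bounds).** *For all $\alpha,\gamma\in(0,1)$ there are positive constants $d,A,\varepsilon,c$ such that the following holds for infinitely many $N$. Some $N$-vertex digraph of out-degree at most $d$ carries both games below, with at most $A$ actions per player and with $\mu$ uniform.*

*(a) A two-player zero-sum game that has an exact equilibrium in constant policies, with the same value at every state, and satisfies*
$$K_\varepsilon\ge(1-\alpha)N .$$

*(b) A four-player game in which player 1 has two actions, and every grounded $\varepsilon$-complete class contains at least $2^{(1-\alpha)N}$ policies of player 1 whose pairwise total variation distances, averaged over states, are at least $c$.*

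The identity partition has $N$ cells, and the complete class of all deterministic policies has $2^N$ members for player 1. Both bounds are therefore tight up to $\alpha$. Part (b) is a packing bound, so it also applies to infinite classes such as neural networks.

**Proof Overview.** We choose the available operations so that they generate every word of a code of rate $1-\alpha$ and can also run a local decoder. Each approximate best response corrupts a small fraction of the states, and decoding prevents these errors from accumulating. A complete class must therefore approximate every codeword (Appendix D).

## 6 Extensions: Grid Worlds and Worst-State Loss

**Proposition 6.1 (Grid Worlds).** *Fix $k\ge1$, $\gamma$, $n\ge2$ and $A\ge4k+2$. Let $K^*(\varepsilon)$ be the supremum of $K_\varepsilon$ over all initial distributions and all games on $k$-dimensional nearest-neighbor tori of any side length. There are constants $c,C>0$ such that, for all small $\varepsilon$,*
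$$c\,\varepsilon^{-k}\le\log K^*(\varepsilon)\le C\,\varepsilon^{-k}\log(1/\varepsilon).$$

**Proposition 6.2 (Worst-State Loss).** *Replace the loss in Definition 3.1 by $\|W_i^q-V_i^{\sigma,q}\|_\infty$, as in Anonymous (2027). For a class $\mathcal D$ of bounded out-degree, statement (2) of Theorem 4.1 then holds if and only if the simple paths in $\mathcal D$ have bounded length.*

## 7 Discussion and Limitations

Any refinement procedure that continues until no abstract opponent exposes a loss above $\varepsilon$ ends at a complete partition. The lower bounds therefore hold for every rule for selecting opponents and splitting cells.

The characterization concerns the worst game on a graph, and a particular game may be much easier. It assumes bounded out-degree. The lower bounds for partitions use two players, whereas those for arbitrary classes use four. The constant $\varepsilon$ in Theorem 5.1 is small and has not been optimized. Finally, stationarity matters: unrolling a game for a fixed number of steps always gives a shallow graph.

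## 8 Conclusion

A fixed opponent pool can always be answered with a number of cells independent of $N$. At bounded out-degree, answering the class's own policies at bounded size is possible for all games exactly on shallow graphs. This boundary is the same for partitions and for arbitrary grounded policy classes.

## References

- Anonymous. Strategy completeness as a state-abstraction objective for multi-agent Markov games. Submission to ICLR, 2027.
- K. Basu and J. Weibull. Strategy subsets closed under rational behavior. *Economics Letters*, 1991.
- I. Benjamini, O. Schramm, and A. Shapira. Every minor-closed property of sparse graphs is testable. *STOC*, 2008.
- M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
- B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 1991.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
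- E. Csóka and Ł. Grabowski. On directed analogues of expander and hyperfinite graph sequences. *Combinatorics, Probability and Computing*, 2022.
- C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
- A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.
- G. Elek and Á. Timár. Quasi-invariant means and Zimmer amenability. Preprint, 2011.
- P. Erdős, R. Graham, and E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications*, 1975.
- G. Farina, A. Kontogiannis, I. Panageas, and V. Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.
- A. M. Fink. Equilibrium in a stochastic $n$-person game. *J. Sci. Hiroshima Univ.*, 1964.
- R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 2003.
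- T. Kaufman and A. Wigderson. Symmetric LDPC codes and local testing. *ICS*, 2010.
- P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.
- A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.
- E. Maskin and J. Tirole. Markov perfect equilibrium I: Observable actions. *Journal of Economic Theory*, 2001.
- M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Information Theory*, 1996.
- D. Spielman. Highly fault-tolerant parallel computation. *FOCS*, 1996.
- M. Voorneveld. Preparation. *Games and Economic Behavior*, 2004.
- G. Zémor. On expander codes. *IEEE Trans. Information Theory*, 2001.
- Y. Zhang, Y. Bai, and N. Jiang. Offline learning in Markov games with general function approximation. *ICML*, 2023.

## Appendix Overview

Appendices A–C prove Theorem 4.1, Appendix D proves Theorem 5.1, and Appendix E proves the two propositions. Throughout, $\|f\|=\sum_s\mu(s)|f(s)|$, and $\operatorname{dist}$ is directed graph distance.

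## A Bounded Abstractions on Shallow Graphs

**Lemma A.1 (Cutting and Rounding).** *Let $\mathcal G$ be on a digraph $D$ of out-degree at most $d$, and let $0<\varepsilon\le1$ and $B\ge1$. Suppose that*
$$\sum_s\mu(s)\gamma^{\operatorname{dist}(s,Z)}\le\frac{\varepsilon}{4H},\tag{1}$$
*and that each vertex of $D-Z$ reaches at most $B$ vertices in $D-Z$. Then there is a partition $\phi$ with $K$ cells, where*
$$\log K\le C(n,A,d)\,B\log(2BH/\varepsilon),$$
*such that every $\phi$-abstract opponent profile has a deterministic $\phi$-abstract $\varepsilon$-best response. Moreover, some profile in $\Pi_\phi$ consists of mutual $\varepsilon$-best responses.*

*Proof.* **Step 1: Modify the game.** Give the states of $Z$ zero rewards and let the game end there. Replace transitions into $Z$ by termination. Under any profile, this changes the value at $s$ by at most $H\gamma^{\operatorname{dist}(s,Z)}$.

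Next round all rewards and probabilities toward zero, to multiples of $\zeta=\varepsilon/(4(d+2)H^2)$. A Bellman backup of a vector bounded by $H$ changes by at most $(d+2)\zeta H$. By contraction, values change by at most $\varepsilon/4$. Call the resulting game $\mathcal G'$. Every profile has values at $\mu$ within $\varepsilon/2$ in $\mathcal G$ and $\mathcal G'$.

**Step 2: Classify the states.** Let $\phi(s)$ be the isomorphism type of the part of $\mathcal G'$ reachable from $s$, rooted at $s$. Isomorphisms must preserve rewards and probabilities for every joint action. Listing the successors and rounded tables of at most $B$ states gives
$$K\le B\Big(B^{d+1}(1+2/\zeta)^{A^n(n+d+1)}\Big)^B .$$

An isomorphism carries each successor of the root to a state of the same type. So in $\mathcal G'$, for every joint action, states in one cell have equal rewards and equal probabilities of entering each cell.

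**Step 3: Best responses.** Against a $\phi$-abstract profile, value iteration in $\mathcal G'$ from zero stays constant on cells. The optimal action values are therefore constant on cells, and some deterministic $\phi$-abstract policy is optimal at every state of $\mathcal G'$. By Step 1 it is an $\varepsilon$-best response in $\mathcal G$.

Every finite discounted game has a stationary equilibrium (Fink, 1964). Lift one from the quotient of $\mathcal G'$ by $\phi$. Since best responses can be taken abstract, the lift is an equilibrium of $\mathcal G'$. Step 1 gives the last claim. ∎

**Proof that (1) implies (2) and (4) in Theorem 4.1.** We may assume $\varepsilon\le1$. Choose $L\ge1$ with $\gamma^L\le\varepsilon/(8H)$, and put
$$w(t)=\mu\{s:\operatorname{dist}(s,t)<L\}.$$
The total weight lies between $1$ and $(d+1)^L$. Apply shallowness to the normalization of $w$, with $\delta=\varepsilon/(8H(d+1)^L)$. The resulting set $Z$ satisfies
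$$\mu\{s:\operatorname{dist}(s,Z)<L\}\le w(Z)\le\varepsilon/(8H),$$
so inequality (1) holds.

The graph $D-Z$ has no simple path on $m=m(\delta)$ vertices, so Lemma A.1 applies with $B=(d+1)^m$. This proves statement (2) and the final sentence of the theorem. The deterministic $\phi$-abstract policies form a grounded $\varepsilon$-complete class with at most $A^K$ members per player, which proves statement (4). ∎

The implications (2)⇒(3) and (4)⇒(5) are immediate.

## B Best Responses as Boolean Operations

### B.1 Systems and Closed Families

A *system* consists of a distribution $\mu$ on $\mathcal S$, maps $T_1,\dots,T_d:\mathcal S\to\mathcal S$, and tables $\ell_1,\dots,\ell_b:\mathcal S\to\{0,1\}$, where $d,b\ge1$. The *label* of $s$ is $(\ell_1(s),\dots,\ell_b(s))$. For $\kappa\ge1$, the system is *$\kappa$-regular* if $\mu(T_j^{-1}E)\le\kappa\mu(E)$ for all $j$ and $E$.

There are three kinds of *operations* on Boolean functions on $\mathcal S$:

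- A *gate* maps $(f_1,f_2)$ to $g(f_1,f_2)$, for any of the 16 functions $g:\{0,1\}^2\to\{0,1\}$.
- A *shift* maps $f_1$ to $f_1\circ T_j$.
- A *table* returns $\ell_j$.

A nonempty family $\mathcal F\subseteq\{0,1\}^{\mathcal S}$ is *$\eta$-closed* if every operation applied to members gives a function within distance $\eta$ of a member.

### B.2 The Two Games

Put $\beta=\gamma/5$. The game $\mathcal G_4$ has four players. Two *memories*, players 1 and 2, choose bits $x_1$ and $x_2$. A *processor* chooses a bit $y$. An *operator* chooses an operation and a threshold
$$\tau\in\Big\{\tfrac12+\tfrac{j}{4p}:1\le j\le p\Big\},$$
where the integer $p$ is fixed in Lemma B.2.

Memory $i$ receives $\mathbf 1[x_i=y]$, and the operator receives zero. The processor's reward and the transitions are as follows.

| Operation | Processor's reward | Transition from $s$ |
|---|---|---|
| Gate $g$ | $\frac\beta2\,[\,y\,g(x_1,x_2)+(1-y)\tau\,]$ | End |
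| Table $j$ | $\frac\beta2\,[\,y\,\ell_j(s)+(1-y)\tau\,]$ | End |
| Shift $j$ | $\frac{x_1}2+\frac\beta2(1-y)\tau$ | To $T_js$ with probability $y/5$, otherwise end |

The zero-sum game $\mathcal G_2$ has the same processor, with $\tau=5/8$ fixed. A single opponent chooses $x_1$ together with a shift or a table, and receives the negative of the processor's reward. This opponent has $2(d+b)$ actions.

We identify a two-action policy with its probability of playing 1. Fix memory policies $q_1,q_2$ and a constant operation and threshold. The processor's optimal action values satisfy
$$Q(s,1)-Q(s,0)=\tfrac\beta2\,(z_\tau(s)-\tau).\tag{2}$$
Here $z_\tau(s)=\mathbb E\,g(x_1,x_2)$ for a gate and $z_\tau(s)=\ell_j(s)$ for a table. For a shift, $z_\tau(s)=2W(T_js)$, where $W$ is the processor's optimal value.

For a shift, the Bellman equation reads
$$z_\tau(s)=q_1(T_js)+\beta\max\{\tau,z_\tau(T_js)\}.$$
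Since $\beta\le1/5$, it gives $0\le z_\tau\le5/4$, and then
$$0\le z_\tau-q_1\circ T_j\le\tfrac14,\qquad \|z_\tau-z_{\tau'}\|_\infty\le\tfrac15|\tau-\tau'|.\tag{3}$$
The second bound holds trivially for gates and tables.

Finally, the loss of a policy at a state is at least its one-step deficit there. So if $h(s)$ is an optimal action of a two-action player, every $\varepsilon$-best response $\sigma$ satisfies
$$\sum_s\mu(s)\,|Q(s,1)-Q(s,0)|\,|\sigma(s)-h(s)|\le\varepsilon.\tag{4}$$

### B.3 Completeness Implies Closure

**Lemma B.1 (Partitions).** *If $\Pi_\phi$ is $\varepsilon$-complete in $\mathcal G_2$, then the family $\mathcal F_\phi$ of Boolean functions constant on cells is $(54\varepsilon/\gamma)$-closed. Also, $\mathcal G_2$ has an equilibrium in constant policies whose value is the same at every state.*

*Proof.* Closure under gates is exact. Let the opponent play $x_1=f\in\mathcal F_\phi$ together with a constant shift or table, and let $h$ be the output of that operation. By (2) and (3), $h$ is the optimal action and $|z_\tau-\tau|\ge3/8$ everywhere. By (4), an abstract $\varepsilon$-best response $\sigma$ has $\|\sigma-h\|\le80\varepsilon/(3\gamma)$. Rounding $\sigma$ to the nearest bit gives a member of $\mathcal F_\phi$ and at most doubles this distance.

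Playing $y=0$ guarantees the processor $\beta\tau/2$. Against $x_1=0$ and a constant shift, (3) shows that $y=0$ is optimal, and it earns exactly that amount. These two constant policies form the equilibrium. ∎

In a general class, the available policies may randomize, and indifference could spread from one best response to the next. The choice of thresholds prevents this.

**Lemma B.2 (Arbitrary Classes).** *Given $\kappa$, $\gamma$ and $\eta\in(0,1]$, there are $p$ and $\varepsilon>0$ with the following property. For any $\kappa$-regular system and any grounded $\varepsilon$-complete class $\Pi$ in $\mathcal G_4$, there are an $\eta$-closed family $\mathcal F$ and an injection $f\mapsto q_f$ from $\mathcal F$ to $\Pi_1$ with $\|q_f-f\|\le\eta$.*

*Proof.* Set
$$\lambda=\frac{\eta}{18\kappa},\qquad p=\lceil8/\lambda\rceil,\qquad\varepsilon=\frac{\lambda\beta}{200p}.$$
Let $\mathcal F^+$ consist of the Boolean functions that are within $\lambda$ of a member of $\Pi_1$ and within $\lambda$ of a member of $\Pi_2$.

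**Step 1: Produce a nearly pure response.** Fix any $q_1\in\Pi_1$, any $q_2\in\Pi_2$ and any operation. By (3), the numbers $z_\tau(s)-\tau$ for distinct thresholds differ by at least $1/(5p)$. So each state has at most one threshold with $|z_\tau(s)-\tau|<1/(10p)$. Choose a threshold for which such states have mass at most $1/p$, and put $h=\mathbf 1[z_\tau>\tau]$.

The operator's class contains this constant command. By completeness, (2) and (4), the processor's class contains a policy $\sigma$ with
$$\|\sigma-h\|\le\frac1p+\frac{20p\varepsilon}{\beta}.$$

**Step 2: Store it.** A memory's action does not affect transitions. Against any profile containing $\sigma$, its action-value difference is therefore $2\sigma(s)-1$. Wherever $|\sigma-h|\le1/4$, its optimal action is $h$, with a gap of at least $1/2$. By completeness, (4) and Markov's inequality, each memory's class contains a policy $q$ with
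$$\|q-h\|\le2\varepsilon+4\|\sigma-h\|\le2\varepsilon+\frac4p+\frac{80p\varepsilon}\beta\le\lambda.$$
Thus $h\in\mathcal F^+$. In particular, $\mathcal F^+$ is nonempty.

**Step 3: Identify it.** Let $f_1,f_2\in\mathcal F^+$, and run Steps 1 and 2 with $\|q_i-f_i\|\le\lambda$. Recall that $1/2<\tau\le3/4$.

- For a table, $h=\ell_j$ exactly.
- For a gate, $|z_\tau-g(f_1,f_2)|<1/4$ wherever both $|q_i-f_i|<1/8$. So $h=g(f_1,f_2)$ outside a set of mass at most $16\lambda$.
- For a shift, (3) gives $h(s)=f_1(T_js)$ whenever $|q_1-f_1|<1/8$ at $T_js$. By regularity, the exceptions have mass at most $8\kappa\lambda$.

Hence $\mathcal F^+$ is $16\kappa\lambda$-closed.

**Step 4: Thin the family.** Take a maximal $\mathcal F\subseteq\mathcal F^+$ with pairwise distances greater than $2\lambda$. It is $(16\kappa+2)\lambda$-closed, and so $\eta$-closed. For each $f\in\mathcal F$, choose $q_f\in\Pi_1$ within $\lambda$ of $f$. These policies are distinct. ∎

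## C From Closed Families to Shallowness

### C.1 Recovering an Automaton

A *$K$-state automaton* has a transition map $[K]\times[d]\to[K]$ and an output map $[K]\to\{0,1\}^b$. There are $(K^d2^b)^K$ such automata.

An automaton *describes the system outside $Z$* if there is a map $\psi:\mathcal S\setminus Z\to[K]$ with two properties. The output of $\psi(s)$ is the label of $s$. Input $j$ takes $\psi(s)$ to $\psi(T_js)$ whenever $T_js\notin Z$. Started at $\psi(s)$, such an automaton reproduces the labels along every walk from $s$ that avoids $Z$.

**Lemma C.1 (Closure Forces a Finite Model).** *Let $\mathcal F$ be $\eta$-closed, and suppose that the vectors $(f(s))_{f\in\mathcal F}$ take at most $K$ values as $s$ varies. Then a $K$-state automaton describes the system outside a set $Z$ with*
$$\mu(Z)\le96(d+b)\eta .$$

The bound on $\mu(Z)$ does not depend on the size of $\mathcal F$.

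*Proof.* Put $u=d+b$. For each Boolean function $h$, fix a nearest member $[h]\in\mathcal F$.

**Step 1: A stationary computation.** Given a distribution $\omega$ on $\mathcal F$, draw $f_1$ and $f_2$ independently from $\omega$. With probability $3/4$, set $h=f_1\oplus f_2$. Otherwise choose $h$ uniformly from the list
$$f_1\circ T_1,\dots,f_1\circ T_d,\ \ell_1,\dots,\ell_b .$$
The law of $[h]$ depends continuously on $\omega$. By Brouwer's theorem, we can choose $\omega$ so that $[h]$ has law $\omega$.

Let $e(s)=\Pr([h](s)\ne h(s))$. Closure gives $\|e\|\le\eta$. So the set
$$Z=\{s:e(s)>1/(96u)\}$$
has mass at most $96u\eta$.

**Step 2: A gap in distances.** Define the pseudometric $\rho(s,t)=\Pr_{f\sim\omega}(f(s)\ne f(t))$, and put
$$X(s,t)=\sum_{j\le d}\rho(T_js,T_jt)+\sum_{j\le b}\mathbf 1[\ell_j(s)\ne\ell_j(t)].$$
Fix $s,t$ and abbreviate these two quantities to $\rho$ and $X$. The function $f_1\oplus f_2$ separates $s$ from $t$ with probability $2\rho(1-\rho)$. Since $[h]$ has law $\omega$,
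$$\frac32\rho(1-\rho)+\frac{X}{4u}=\Pr(h(s)\ne h(t))\le\rho+e(s)+e(t).$$
If $\rho\le1/6$, the first term is at least $5\rho/4$. Hence, for $s,t\notin Z$,
$$\rho(s,t)\le\frac16\quad\Longrightarrow\quad\rho(s,t)+\frac{X(s,t)}u\le\frac1{12u}.\tag{5}$$

**Step 3: The equivalence relation.** For $s,t\notin Z$, write $s\sim t$ if $\rho(s,t)\le1/6$. By (5), related states are at distance at most $1/12$. The triangle inequality then makes $\sim$ transitive. States with equal vectors have distance zero, so there are at most $K$ classes.

If $s\sim t$, then (5) also gives $X(s,t)\le1/12$. So $s$ and $t$ have the same label, and $T_js\sim T_jt$ whenever both lie outside $Z$. The classes therefore form the required automaton. Unspecified transitions and unused automaton states may be filled in arbitrarily. ∎

### C.2 Completion of the Proof of Theorem 4.1

Suppose that $\mathcal D$ is not shallow. Then there is a $\delta\in(0,1)$ such that, for every $m$, some $D\in\mathcal D$ and some distribution $\mu_0$ have this property: every set of $\mu_0$-mass at most $\delta$ misses a simple path on $m$ vertices.

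**Step 1: Fix the constants.** Put
$$b=\lceil\log_2(2d)\rceil,\qquad\kappa=2d,\qquad\eta=\frac{\delta}{384(d+b)}.$$
For $\mathcal G_2$, use $\varepsilon=\gamma\eta/54$. For $\mathcal G_4$, take $p$ and $\varepsilon$ from Lemma B.2. The tolerances and the numbers of actions are now fixed.

Assume statement (3) or statement (5). Lemma B.1 or Lemma B.2 then gives an $\eta$-closed family of uniformly bounded size for every $\kappa$-regular system whose maps stay in place or follow edges of a member of $\mathcal D$. A family of size $M$ has at most $2^M$ distinct vectors. By Lemma C.1, there is a single $K$ such that every such system is described by a $K$-state automaton outside a set of mass at most $\delta/4$.

Choose $m$ with $K(K^d2^b)^K2^{-m}\le\delta/4$, and take the corresponding $D$ and $\mu_0$.

**Step 2: Build a regular system.** Let $T_1s,\dots,T_ds$ list the out-neighbors of $s$, padded with $s$ itself. Let $U$ be the kernel that applies a uniformly random $T_j$, and set
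$$\mu=\sum_{t\ge0}2^{-t-1}\mu_0U^t .$$
Then $\mu=\frac12\mu_0+\frac12\mu U$. This gives
$$\mu(T_j^{-1}E)\le d\,(\mu U)(E)\le2d\,\mu(E),$$
so the system is $\kappa$-regular. It also gives $\mu\ge\mu_0/2$. Thus every set of $\mu$-mass at most $\delta/2$ misses a simple path on $m$ vertices.

**Step 3: Choose the labels.** Give the states independent uniform labels in $\{0,1\}^b$. Call $s$ *predictable* if some word in $[d]^{m-1}$ traces a simple path from $s$, and some $K$-state automaton, from some initial state, reproduces the labels of that path on reading the word.

A simple path has independent labels. A union bound over automata, initial states and words gives
$$\Pr(s\text{ is predictable})\le K(K^d2^b)^K\,d^{m-1}\,2^{-bm}\le\delta/4 .$$
Fix labels for which the set $Y$ of predictable states has $\mu(Y)\le\delta/4$.

By Step 1, an automaton describes this system outside a set $Z$ with $\mu(Z)\le\delta/4$. By Step 2, some simple path on $m$ vertices avoids $Y\cup Z$. Because the path avoids $Z$, its first vertex is predictable and so lies in $Y$. This is a contradiction. Each of statements (3) and (5) therefore implies statement (1). ∎

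## D Proof of Theorem 5.1

### D.1 Ingredients

Choose $\delta_0\in(0,1/2)$ with binary entropy less than $\alpha/2$. We use three standard facts.

1. **Gilbert–Varshamov.** For every large $\Delta$, there is a linear code $C_0\subseteq\mathbb F_2^\Delta$ of dimension at least $(1-\alpha/2)\Delta$ and relative distance at least $\delta_0$.
2. **Expanders of odd order.** The kernel of $\mathrm{SL}_3(\mathbb Z)\to\mathrm{SL}_3(\mathbb Z/3)$ has property (T). Hence it is finitely generated, and its finite quotients have a uniform spectral gap for any fixed finite symmetric generating set (Lubotzky, 1994). Its images modulo powers of 3 are arbitrarily large 3-groups.
3. **Maschke's theorem.** If $\Gamma$ has odd order, every submodule of $\mathbb F_2[\Gamma]^\Delta$ is a direct summand. In particular, it is generated by $\Delta$ elements.

Include the identity in the generating set of fact 2, and list all products of a sufficiently large fixed length. This gives a constant $\Delta$, large enough for fact 1, and arbitrarily large groups $\Gamma$ of odd order with generators $a_1,\dots,a_\Delta$, such that the operator
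$$(\Lambda v)(h)=\frac1\Delta\sum_i v(ha_i^{-1})$$
has squared $L^2$ norm at most $\delta_0^3/32$ on functions of mean zero.

### D.2 The Code and Its Decoder

Let $\mathcal S=\Gamma\times[\Delta]$, with $\mu$ uniform. The *left block* of $g$ is the tuple $((g,i))_{i\le\Delta}$. The *right block* of $h$ is the tuple $((ha_i^{-1},i))_{i\le\Delta}$. Each family of blocks partitions $\mathcal S$.

Let $\mathcal C$ consist of the functions whose restriction to every block lies in $C_0$. Counting linear constraints gives
$$\dim\mathcal C\ge N-2|\Gamma|\cdot\alpha\Delta/2=(1-\alpha)N .$$
Left multiplication on $\Gamma$ permutes the blocks of each family, so it preserves $\mathcal C$. By fact 3, there are codewords $v_1,\dots,v_\Delta$ whose left translates span $\mathcal C$.

The map $\operatorname{Dec}$ first replaces each left block by a nearest word of $C_0$, with a fixed rule for ties. It then does the same for each right block. Put $\rho_0=\delta_0^4/64$.

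**Lemma D.1 (Error Reduction).** *If $v\in\mathcal C$ and $\|f-v\|\le\rho\le\rho_0$, then $\|\operatorname{Dec}(f)-v\|\le\rho/2$. Distinct codewords are more than $\rho_0$ apart.*

*Proof.* A block is decoded correctly if less than a $\delta_0/2$ fraction of it is wrong. So the set $X\subseteq\Gamma$ of wrongly decoded left blocks has density $\xi\le2\rho/\delta_0\le\delta_0^3/32$.

After the left pass, at most a $(\Lambda\mathbf 1_X)(h)$ fraction of right block $h$ is wrong. The mean square of $\Lambda\mathbf 1_X$ is at most
$$\xi^2+\frac{\delta_0^3}{32}\,\xi\le\frac{\delta_0^3}{16}\,\xi .$$
By Markov's inequality, the wrongly decoded right blocks have density at most $\delta_0\xi/4\le\rho/2$. This proves the first claim. The second follows because $\operatorname{Dec}$ fixes codewords. ∎

### D.3 Every Closed Family Approximates the Code

Use the system with the $3\Delta$ maps
$$(g,i)\mapsto(g,j),\qquad(g,i)\mapsto(ga_ia_j^{-1},j),\qquad(g,i)\mapsto(a_jg,i)\qquad(j\le\Delta).$$
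Each map is at most $\Delta$-to-one, so the system is $\Delta$-regular. Its tables are $v_1,\dots,v_\Delta$ and the indicators $\mathbf 1[i=j]$ for $j\le\Delta$.

The first two kinds of map read the two blocks containing a state, and the indicators give its position in those blocks. So $\operatorname{Dec}$ is a formula in gates, shifts and tables whose size does not depend on $\Gamma$.

A *move* either translates a function on the left by some $a_j$ or adds some $v_j$ modulo 2. Moves preserve distances and preserve $\mathcal C$. By translating, adding and translating back, we can add any translate of any $v_j$. Thus every codeword is reachable from zero by moves.

Let $\mathcal F$ be $\eta$-closed. Evaluate a formula on a member of $\mathcal F$, replacing each intermediate result by a nearest member. A gate adds the errors of its inputs, a shift multiplies an error by at most $\Delta$, and each replacement adds at most $\eta$. So there is a constant $C_1\ge1$, independent of $\Gamma$, such that $\operatorname{Dec}(\Phi f)$ is within $C_1\eta$ of $\mathcal F$ for every move $\Phi$ and every $f\in\mathcal F$. Set $\eta=\rho_0/(8C_1)$.

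We claim that every codeword is within $\rho_0/4$ of $\mathcal F$. This holds for zero, which is the output of a constant gate. Suppose that $f\in\mathcal F$ is within $\rho_0/4$ of a codeword $v$, and let $\Phi$ be a move. By Lemma D.1, $\operatorname{Dec}(\Phi f)$ is within $\rho_0/8$ of $\Phi v$. It is also within $\rho_0/8$ of $\mathcal F$. Induction on the number of moves proves the claim.

Hence $\mathcal F$ has at least $2^{(1-\alpha)N}$ members at pairwise distance greater than $\rho_0/2$.

For part (a), apply Lemma B.1 with $\varepsilon=\gamma\eta/54$. A partition with $K$ cells has $|\mathcal F_\phi|=2^K$, so $K\ge(1-\alpha)N$.

For part (b), apply Lemma B.2 with $\kappa=\Delta$. Since $\eta\le\rho_0/8$, the corresponding policies $q_f$ are more than $c=\rho_0/4$ apart. The smaller of the two tolerances works for both parts. ∎

## E Proofs for Section 6

### E.1 Proof of Proposition 6.1

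**Upper bound.** Put $w=\lceil8kH^2/\varepsilon\rceil$. If the side length is less than $w$, take $Z=\emptyset$. Otherwise choose a set of residues whose consecutive gaps lie between $w$ and $2w$, and shift it by a uniformly random amount. Let $Z$ consist of the vertices with some coordinate in the shifted set.

Each residue is selected with probability at most $1/w$. So for every $s$,
$$\mathbb E\,\gamma^{\operatorname{dist}(s,Z)}\le\frac kw\sum_{j\in\mathbb Z}\gamma^{|j|}\le\frac{2kH}w\le\frac\varepsilon{4H}.$$
Some shift therefore satisfies inequality (1). Apply Lemma A.1 with $B=(2w)^k$.

**Lower bound.** Use $\mathcal G_2$ with uniform $\mu$, the $2k$ unit translations, and one table $\ell$. The opponent has $4k+2$ actions. Any additional players are given a single action.

Suppose that for every $\ell$ there is an $\varepsilon$-complete partition with at most $K$ cells. By Lemmas B.1 and C.1, each $\ell$ is described by a $K$-state automaton outside a set $Z$ with $|Z|\le C_2\varepsilon N$, where $C_2=96\cdot54(2k+1)/\gamma$.

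Put $B_0=(8kC_2\varepsilon)^{-k}$ and take $N\ge2B_0$. Call a component of the torus minus $Z$ *small* if it has fewer than $B_0$ vertices. Any set $X$ of at most $N/2$ vertices has at least $|X|^{1-1/k}$ boundary edges (Bollobás & Leader, 1991). All boundary edges of a component end in $Z$. So the small components together contain at most
$$2k|Z|\,B_0^{1/k}\le N/4$$
vertices.

The table $\ell$ is determined by the following data:

- The set $Z$ and its labels. For small $\varepsilon$, there are at most $2^{N/4}$ choices.
- The labels of the small components, with at most $2^{N/4}$ choices.
- The automaton, with $(2K^{2k})^K$ choices.
- The automaton state at the first vertex, in a fixed ordering, of each remaining component. There are at most $K^{N/B_0}$ choices.

Therefore
$$2^N\le2^{N/2}\,(2K^{2k})^K\,K^{N/B_0}.$$
For $K=\lfloor2^{B_0/4}\rfloor$, this fails once $N$ is large. Hence $K^*(\varepsilon)>2^{B_0/4}$. ∎

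### E.2 Proof of Proposition 6.2

If simple paths have bounded length, apply Lemma A.1 with $Z=\emptyset$. Neither the partition nor the responses then depend on $\mu$, so the guarantee holds at every state.

Otherwise, place the game of Section 1 on a simple path with $m$ vertices. Let all other states end the game with zero reward. Worst-state loss below $\gamma/48$ forces the $m$ path states into distinct cells, and $m$ is unbounded. ∎
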